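# Odd Cycles, Sharp Harms: Auditing Patient World Models Beyond Three States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transition kernels of a two-stage patient simulator confine the probability of counterfactual harm to an interval. Qi and Xiong (2026) found its upper endpoint in closed form for three intermediate states and showed that their reduction fails at four. We extend their theorem at arbitrary risks. For every state count, a formula with one odd-cycle correction is the best upper bound based on the pooled state law, and it is sharp when the two state laws agree. For four states we give the sharp endpoint in closed form with no restriction on the primitives. Compatibility of the responses on triples of states determines the endpoint for up to five states and can fail to do so at six. No fixed order of compatibility suffices for all state counts. Finally, a Wasserstein formula gives the exact endpoint of every finite model whose risk distributions are close enough to a continuous pair in general position.

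## 1 Introduction

A patient world model can predict the risk under each treatment correctly without determining how many patients would have an adverse outcome under one treatment only. That fraction is a probability of necessity and sufficiency. An audit needs its largest value over all mechanisms with the given kernels.

When treatment acts through a categorical health state, this is a bilinear problem: one must choose both a coupling of the states and a joint law for the responses at those states. Theorem 2 of Qi and Xiong (2026) solves it for three states, where a single coupling is optimal for every response law. With four states the best coupling depends on the responses. In their four-state example both of their outer bounds equal $0.35$, and they certify the true value $0.30$ by comparing 3,944 vertex pairs.

We treat the state coupling as a weighted graph. Responses cannot disagree on every edge of an odd cycle, so each odd cycle may force a loss relative to pairwise bounds. Since the graph is optimized too, it can often be made simple enough for this loss to be computed exactly.

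We prove four results: a one-cycle formula for every state count (Theorem 1), an unrestricted four-state closed form (Theorem 2), the exact range in which triples suffice (Theorem 3), and a closed form for finely resolved models (Theorem 4). Table 1 lists their scope. The appendices contain complete proofs.

## 2 Model, relaxations and the sharp target

We use the independent shared-response model of Qi and Xiong. The potential states $S^A,S^B\in[n]$ have known laws $\alpha,\beta$ and an unknown coupling $C\in\Pi(\alpha,\beta)$. An independent response vector $Z\in\{0,1\}^n$ has known means $p$ and an unknown law $Q$. The outcomes are $Y^A=Z_{S^A}$ and $Y^B=Z_{S^B}$. Put
$$
\Delta=(\alpha-\beta)^Tp,\qquad w=\tfrac12(\alpha+\beta),\qquad e_{ij}=\tfrac12(C_{ij}+C_{ji}),\qquad d_{ij}=\Pr(Z_i\ne Z_j).
$$
The harm is
$$
H=\Pr(Y^A=1,Y^B=0)=\frac{\Delta+1-\Pr(Y^A=Y^B)}2=\frac\Delta2+\sum_{i<j}e_{ij}d_{ij}.\tag{1}
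$$
Its range over $(C,Q)$ is an interval $[L,U]$. Let $\nu_\alpha=\sum_i\alpha_i\delta_{p_i}$ and $\nu_\beta=\sum_i\beta_i\delta_{p_i}$, and let $W_1$ denote Wasserstein distance on the line. We use three facts from Qi and Xiong (2026, Section 3).

- For every $n$, $L=\{\Delta+W_1(\nu_\alpha,\nu_\beta)\}/2$. Only $U$ remains to be found.
- $U\le U_{\rm cut}:=\Delta/2+\max_Q\mathbb E_Q\min(w^TZ,1-w^TZ)$.
- Let $U_{\rm pair}=\max_C\sum_{i\ne j}C_{ij}\min(p_i,1-p_j)$. If some $w_k\ge1/2$, then
$$U=U_{\rm pair}=\sum_{i\ne k}\{\alpha_i\min(p_i,1-p_k)+\beta_i\min(p_k,1-p_i)\}.$$

For $r\ge2$, an *$r$-consistent family* assigns to every set of at most $r$ states a response law with the prescribed means, such that the laws agree on overlaps. Let $U^{(r)}$ be the maximum of the last expression in (1) over $C$ and these families. Then $U_{\rm pair}=U^{(2)}\ge U^{(3)}\ge\dots\ge U$.

A single pair can disagree with probability at most $u_{ij}=1-|p_i+p_j-1|$. The *deficit* of an odd cycle $O$ on $[n]$ is
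$$
D_O=\Big(\sum_{ij\in O}u_{ij}-|O|+1\Big)_+ .
$$
We write $e(\partial S)=\sum_{i\in S,\,j\notin S}e_{ij}$.

## 3 Sharp heterogeneous-risk bounds beyond three states

The dominant-state case is already solved, so this section assumes $\max_iw_i<1/2$.

### 3.1 One odd cycle gives the best pooled bound for every state count

Let $\mathcal V(w)$ be the set of nonnegative edge weightings $e$ with $\sum_{j\ne i}e_{ij}=w_i$ whose support is either a forest or a graph with exactly one cycle $O$, of odd length. This set is finite. Indeed, the support determines the weights: strip the leaves, then solve around the odd cycle. Define
$$
U_{\rm odd}=\frac\Delta2+\max_{e\in\mathcal V(w)}\Big\{\sum_{i<j}e_{ij}u_{ij}-D_O\min_{ij\in O}e_{ij}\Big\},\tag{2}
$$
with no correction term for a forest. Let $\chi(w)$ be the minimum of $|\sigma^Tw|$ over nonzero $\sigma\in\{-1,0,1\}^n$.

**Theorem 1 (One-cycle formula).** For every $n$ and $p$:

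(a) $U\le U^{(3)}\le U_{\rm odd}\le U_{\rm cut}$. Every valid upper bound of the form $\Delta/2+f(w,p)$ is at least $U_{\rm odd}$.

(b) $U=U_{\rm odd}$ if some maximizer in (2) satisfies
$$
e(\partial S)\ge\tfrac12|\alpha(S)-\beta(S)|\quad\text{for all }S\subseteq[n].\tag{3}
$$
This holds if $n=3$. It also holds if $\operatorname{TV}(\alpha,\beta)\le2\chi(w)$, and in particular if $\alpha=\beta$.

For $n=3$ the only weighting is $e_{ij}=(w_i+w_j-w_k)/2$, so (2) recovers the formula of Qi and Xiong.

**Why one cycle is enough.** An optimal weighting can be chosen so that each component has at most one cycle, which is odd. If two such cycles are present, each contains a state at which they can be joined without loss. Shifting weight onto the joining edge eventually breaks one of them. Appendix B gives the argument.

### 3.2 A closed form for every four-state model

Four states have three splits $P=\{S,S^c\}$ into pairs. Write $P(ij)$ for the split containing $\{i,j\}$, and put
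$$
T=\min\{\min_iw_i,\ \tfrac12-\max_iw_i\},\qquad \kappa_P=\tfrac12\min\{\alpha(S),\alpha(S^c),\beta(S),\beta(S^c)\}.
$$
Each of the six orderings $(P,P',P'')$ of the splits defines a candidate:
$$
t_P=\min(\kappa_P,T),\quad t_{P'}=T-t_P,\quad t_{P''}=0,\qquad e_{ij}=t_{P(ij)}+(w_i+w_j-\tfrac12)_+ .\tag{4}
$$
Every candidate has a zero edge. Choose one, call it $ij$, and let $k,l$ be the other two states. For $v\in\{i,j\}$, let $m_v=\min(e_{vk},e_{vl})$ and let $D_v$ be the deficit of the triangle $vkl$. Set
$$
R(e)=\min_{x\in\{0,D_i,D_j\}}\{e_{kl}x+m_i(D_i-x)_++m_j(D_j-x)_+\}.
$$

**Theorem 2 (Four-state closed form).** For $n=4$ and all $\alpha,\beta,p$,
$$
U=\frac\Delta2+\max_{e\text{ in }(4)}\Big\{\sum_{i<j}e_{ij}u_{ij}-R(e)\Big\}.\tag{5}
$$

**Why six candidates suffice.** The weightings induced by zero-diagonal couplings form a polygon whose vertices are listed in (4). Each vertex omits an edge, so at most two triangles remain. The term $R(e)$ is the cheapest way to absorb both deficits. See Appendix C.

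### 3.3 Triples suffice for five states and fail at six

Let $\mathcal E(\alpha,\beta)$ be the polytope of weightings $e\ge0$ that satisfy $\sum_{j\ne i}e_{ij}=w_i$ and (3). Define
$$
\Psi(e)=\sum_{i<j}e_{ij}u_{ij}-\min\Big\{\sum_{i<j}e_{ij}x_{ij}:\ x\ge0,\ \sum_{ij\in O}x_{ij}\ge D_O\text{ for all odd cycles }O\Big\}.
$$

**Theorem 3 (Exactness boundary).**

(a) If $n\le5$, then $U=U^{(3)}=\Delta/2+\max_{e\in\mathcal E(\alpha,\beta)}\Psi(e)$.

(b) We have $U<U^{(3)}$ in the six-state model
$$
\alpha=\tfrac1{184}(120,0,2,2,20,40),\quad \beta=\tfrac1{184}(0,43,40,41,40,20),\quad p=(.7,.7,.15,.15,.3,.2).
$$

(c) For every $r\ge2$, some model with $O(r^9)$ states has $U<U^{(r)}$.

**Why the five-state value is attainable.** The four-state analysis shows that no vertex of $\mathcal E(\alpha,\beta)$ supports a complete graph on four states. On five states, such a support becomes bipartite when one state is deleted. Shortest-path distances then define an attaining response law. Appendices C–E prove the three parts.

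## 4 An exact closed form for finely resolved models

The models in Theorem 3(c) have specially arranged risks. We now show that large models in general position have no compatibility gap.

Let $G_A,G_B$ be continuous distribution functions with common support $[a,b]\subseteq[0,1]$. Put
$$F(t)=G_A(t)+G_B(1-t)-1,\qquad q=\min(a,1-b).$$
Call the pair *regular* if $a+b\ne1$, if $F$ has finitely many zeros in $(q,1-q)$, and if $F(t)$ and $F(1-t)$ never vanish together on that interval. Let $\bar\nu_\beta=\sum_i\beta_i\delta_{1-p_i}$.

**Theorem 4 (Exact Wasserstein interval).** Every regular pair has an $\varepsilon>0$ with the following property. Suppose a finite model, with any number of states, has risk laws $\nu_\alpha,\nu_\beta$ whose distribution functions are uniformly within $\varepsilon$ of $G_A,G_B$. Then $U=U_{\rm pair}$ and
$$
[L,U]=\Big[\frac{\Delta+W_1(\nu_\alpha,\nu_\beta)}2,\ \frac{\Delta+1-W_1(\nu_\alpha,\bar\nu_\beta)}2\Big].\tag{6}
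$$

There is no error term. In particular, (6) holds for all but finitely many members of any sequence of models whose risk laws converge weakly to a regular pair.

Some regularity is necessary. Take $n$ odd, $\alpha=\beta$ uniform, and equally spaced risks symmetric about $1/2$. Then (6) would require $Y^A\ne Y^B$ almost surely, and hence $w^TZ=1/2$ almost surely. This is impossible for every odd $n$.

**Proof idea.** Represent each response by an arc of a circle. Two arcs of different lengths remain nested under a small relative rotation. We spread most arcs around the circle and use this slack to correct the rounding error exactly. States near a zero of $F$ have no slack and are kept aligned. Appendix F gives the construction.

## 5 Worked checks

The example of Qi and Xiong has $\alpha=(.1,.1,.4,.4)$, $\beta=(.4,.1,.4,.1)$ and $p=(.75,.5,.5,.25)$. Here $\Delta=-.15$, $T=.1$, and every $\kappa_P\ge T$. There are three distinct candidates.

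| Positive weights | $\sum e_{ij}u_{ij}$ | $R(e)$ |
|---|---|---|
| $e_{12}=.1,\ e_{13}=.15,\ e_{34}=.25$ | $.375$ | $0$ |
| $e_{24}=.1,\ e_{13}=.25,\ e_{34}=.15$ | $.375$ | $0$ |
| $e_{14}=e_{23}=.1,\ e_{13}=e_{34}=.15$ | $.425$ | $.05$ |

Thus (5) gives $U=.375-.075=.30$, in agreement with their certificate.

Condition (3) cannot be dropped from Theorem 1(b). For $\alpha=(.5,.5,0,0)$, $\beta=(0,0,.5,.5)$ and $p=(0,1,.5,.5)$, formula (5) gives $U=1/4$, while $U_{\rm odd}=1/2$.

## 6 Related work

The closest work is Qi and Xiong (2026). The model, identity (1), the lower endpoint and the triangle correction are theirs. Beyond three states, they give exact upper formulas for a dominant state, for risks all equal to $1/2$, and for uniform states with a common risk. They also show that pairwise bounds are attained when the arms have disjoint supports.

Dawid, Humphreys and Musio (2024) obtain sharp bounds for chains of binary mediators. Demuru, Musio and Dawid (2026) allow general outcomes with a binary mediator. Mueller, Li and Pearl (2022) and Shu, Lei and Li (2026) give outer bounds for multivalued mediators, and Xie and Li (2026) use numerical optimization. Haugh and Singal (2023) show that pairwise response laws can be incompatible. For a tie-adjusted ordinal estimand, Tofighi (2026) gives linear-programming tests and a sufficient forest condition for attaining pairwise bounds. That estimand is point identified for binary outcomes.

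Several of our tools are established. Consistent families follow Sherali and Adams (1990). For a fixed graph that is one vertex away from bipartite, exactness results for cycle and triple relaxations are due to Barahona (1983) and Weller, Rowland and Sontag (2016). Lemma 7 is a version with prescribed means, and we do not claim its idea. Its proof uses the isometry between the $\ell_1$ and $\ell_\infty$ planes, as in the treatment of two-commodity flow by Linial, London and Rabinovich (1995). Our contribution concerns what happens when the graph is optimized together with the responses.

## 7 Limitations and responsible use

**Table 1.** Scope of the results.

| Model class | Guarantee for the upper endpoint |
|---|---|
| Four states | Sharp closed form |
| At most five states | Triples suffice; false at six |
| Any $n$, with $\operatorname{TV}(\alpha,\beta)\le2\chi(w)$ | Sharp one-cycle formula |
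| Any $n$, near a regular pair | Sharp closed form |
| Unrestricted | Best pooled outer bound; no fixed compatibility order is exact |

We do not give a formula for every model with six or more states. The maximum in (2) can have exponentially many terms; Qi and Xiong show that the problem is already NP-hard when $\alpha=\beta$. The radius $\chi(w)$ can be very small, and we do not quantify the tolerance in Theorem 4.

All results assume known interventional primitives, independent stages and complete mediation. They describe what a simulator leaves undetermined and do not validate it for clinical use.

## A Edge weights, cycle constraints and an attaining mechanism

Call edge lengths $\ell$ on a graph *admissible* if $\ell_{ij}\ge|p_i+p_j-1|$ on every edge and every odd cycle has length at least one. Every weighting with degrees $w$ has total weight $1/2$. Substituting $\ell=1-u+x$ therefore gives
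$$
\Psi(e)=\tfrac12-\min_{\ell\text{ admissible}}\sum_{i<j}e_{ij}\ell_{ij}.\tag{7}
$$
Hence $\Psi$ is convex. Admissibility may be imposed on any graph containing the support of $e$, because the other edges can be given length one at no cost.

**Lemma 5 (Feasible weights).** Suppose $\max_iw_i\le1/2$. If $d$ satisfies the triangle inequality, then $\sum_{i,j}C_{ij}d_{ij}$ has a maximizer with zero diagonal. The weightings induced by zero-diagonal couplings are exactly $\mathcal E(\alpha,\beta)$.

**Proof.** Take a maximizer of least trace, and suppose $C_{kk}>0$. The mass outside row and column $k$ is $1-2w_k+C_{kk}>0$, so $C_{ij}>0$ for some $i,j\ne k$. Move a small amount from each of $(k,k),(i,j)$ to each of $(i,k),(k,j)$. This preserves the marginals, does not decrease the objective, and lowers the trace, a contradiction.

A zero-diagonal coupling with weighting $e$ has the form $C=e+f$, where $f$ is antisymmetric, $|f_{ij}|\le e_{ij}$, and $\sum_jf_{ij}=(\alpha_i-\beta_i)/2$. Gale's theorem (1957) states that a flow with prescribed net supplies summing to zero exists exactly when no set has net supply exceeding its cut capacity. Here that condition is (3). ∎

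**Lemma 6 (Cycle bound).** If $\max_iw_i\le1/2$, then $U^{(3)}\le\Delta/2+\max_{\mathcal E(\alpha,\beta)}\Psi$.

**Proof.** The disagreements of a 3-consistent family satisfy the triangle inequality, so Lemma 5 applies. Put $\ell=1-d$. Then $\ell_{ij}\ge|p_i+p_j-1|$, and every triple satisfies
$$d_{ik}\le\ell_{ij}+\ell_{jk},\qquad \ell_{ik}\le d_{ij}+\ell_{jk}.$$
By induction, a path from $i$ to $k$ has length at least $d_{ik}$ if it has an even number of edges, and at least $\ell_{ik}$ otherwise. An odd cycle through $ik$ thus has length at least $d_{ik}+\ell_{ik}=1$. So $\ell$ is admissible, and (1) and (7) give the bound. ∎

Call $k$ a *hub* of a graph $G$ if $G-k$ is bipartite.

**Lemma 7 (Attainment).** If the support of $e\in\mathcal E(\alpha,\beta)$ has a hub, then $U\ge\Delta/2+\Psi(e)$.

**Proof.** Let $G$ be the support, $k$ a hub, and $(I,J)$ a bipartition of $G-k$. Let $\ell$ be optimal in (7). By Lemma 5, it suffices to construct $Z$ with $\Pr(Z_i=Z_j)\le\ell_{ij}$ on every edge of $G$.

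Split $k$ into a vertex $s$ carrying its edges to $I$ and a vertex $t$ carrying its edges to $J$. Assign heights
$$y_i=p_i\ (i\in I),\qquad y_j=1-p_j\ (j\in J),\qquad y_t=p_k,\qquad y_s=1-p_k.$$
Add two poles of heights $0$ and $1$. Join them to each vertex $v$ by edges of lengths $y_v$ and $1-y_v$, respectively. Every edge is now at least as long as the height difference of its ends.

Let $\rho_v$ be the distance from $t$ to $v$. Then
$$
|y_v-p_k|\le\rho_v\le\min(y_v+p_k,\ 2-y_v-p_k).\tag{8}
$$
An $s$–$t$ path through a pole has length at least one, by its heights. A simple $s$–$t$ path avoiding the poles comes from an odd cycle of $G$, so it also has length at least one. Together with (8), this gives $\rho_s=1$.

Put $a_v=(y_v+p_k-\rho_v)/2$ and $b_v=(y_v-p_k+\rho_v)/2$. By (8), $a_v\in[0,p_k]$ and $b_v\in[0,1-p_k]$. For $V$ uniform on $[0,1]$, let
$$X_v=\mathbf 1\{V\le a_v\}+\mathbf 1\{V>1-b_v\}.$$
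Then $\mathbb EX_v=y_v$ and $X_s=1-X_t$. On every edge $vv'$ coming from $G$,
$$
\Pr(X_v\ne X_{v'})=|a_v-a_{v'}|+|b_v-b_{v'}|=\max(|y_v-y_{v'}|,|\rho_v-\rho_{v'}|)\le\ell_{vv'}.
$$
Take $Z_k=X_t$, $Z_i=X_i$ on $I$, and $Z_j=1-X_j$ on $J$. ∎

## B The one-cycle formula

We first show that $\Psi$ attains its maximum over $\mathcal E(w,w)$ at a point of $\mathcal V(w)$.

The polytope $\mathcal E(w,w)$ is defined by nonnegativity and the degree equations alone. At any vertex, each component of the support is a tree or has exactly one cycle, which is odd (Behrend, 2013, Theorem 22). By convexity, some maximizer has this property. Among all maximizers with this property, choose $e$ with the fewest cycles. Let $G$ be its support and let $\ell$ be optimal in (7).

**A joining state on each cycle.** On an odd cycle $O$, the equations $\phi_i+\phi_j=\ell_{ij}$ for $ij\in O$ have a unique solution. We claim that some $i\in O$ has $\phi_i\ge|p_i-\frac12|$.

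Since $O$ is odd, it has an edge $ij$ whose two risks are both at least $1/2$ or both below $1/2$. On that edge,
$$\phi_i+\phi_j\ge|p_i+p_j-1|=|p_i-\tfrac12|+|p_j-\tfrac12|,$$
which proves the claim.

**Removing a second cycle.** Suppose $G$ has distinct cycles $O,O'$. They lie in different components. Choose $i\in O$ and $k\in O'$ as in the claim, and add the edge $ik$ with length
$$\ell_{ik}=|p_i+p_k-1|\le\phi_i+\phi_k.$$
This edge is a bridge, so the lengths are admissible on $G+ik$.

Give $ik$ weight $2\theta$. Change the weights around $O$ by $-\theta,+\theta,\dots,-\theta$, starting and ending at $i$. Do the same around $O'$ from $k$. The degrees are preserved, and $\sum e\ell$ changes by $2\theta(\ell_{ik}-\phi_i-\phi_k)\le0$.

Increase $\theta$ until an edge of $O$ or $O'$ vanishes. By (7), the result is again a maximizer. It has the same component property and fewer cycles, a contradiction. Hence $e\in\mathcal V(w)$.

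**Proof of Theorem 1.** On $\mathcal V(w)$, the function $\Psi$ equals the expression in braces in (2), since a single deficit is best placed on the lightest edge of its cycle. Thus $U_{\rm odd}=\Delta/2+\max_{\mathcal E(w,w)}\Psi$. Because $\mathcal E(\alpha,\beta)\subseteq\mathcal E(w,w)$, Lemma 6 gives $U^{(3)}\le U_{\rm odd}$.

Every support in $\mathcal V(w)$ has a hub. Lemma 7 therefore gives $U=U_{\rm odd}$ under (3), and in particular when $\alpha=\beta$. Applying a valid bound $\Delta/2+f(w,p)$ to the model $(w,w,p)$ shows that $f(w,p)$ is at least the maximum in (2). The cut envelope has this form, which completes (a).

If $n=3$, then $\mathcal E(w,w)$ is a single point. Its subset $\mathcal E(\alpha,\beta)$ is nonempty by Lemma 5, so (3) holds.

Finally, suppose $\chi(w)>0$ and let $e\in\mathcal V(w)$. The two colour classes of a tree component would have equal $w$-mass, so the support is connected and contains a cycle. The weight of a bridge is a nontrivial signed sum of the $w_i$ over the tree that it cuts off. Twice the weight of a cycle edge is a signed sum over the spanning tree left by deleting that edge. Every nontrivial cut contains a bridge or two cycle edges, so $e(\partial S)\ge\chi(w)$. This gives (3) whenever $\operatorname{TV}(\alpha,\beta)\le2\chi(w)$. ∎

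## C Four and five states

**Lemma 8 (The four-state polygon).** If $n=4$ and $\max_iw_i\le1/2$, the candidates (4) lie in $\mathcal E(\alpha,\beta)$ and include all its vertices.

**Proof.** For complementary pairs, the degree equations give $e_{ij}-e_{kl}=w_i+w_j-\frac12$. Hence
$$e_{ij}=t_{P(ij)}+(w_i+w_j-\tfrac12)_+,\qquad t_P\ge0.$$
Given these three difference identities, any one degree equation implies the others. At a state of least pooled mass, that equation reads $\sum_Pt_P=T$.

Condition (3) is automatic for singletons and their complements. In a split $P$, choose a side $S$ with $w(S)\le1/2$. Then $2\kappa_P=\min\{\alpha(S),\beta(S)\}$ and $e(\partial S)=w(S)-2t_P$. So (3) becomes $t_P\le\kappa_P$, and the polytope is
$$\Big\{t:\ 0\le t_P\le\kappa_P,\ \sum_Pt_P=T\Big\}.$$

We claim that $\kappa_P+\kappa_{P'}\ge T$ for distinct splits. Their chosen sides share one state $i$ and both omit one state $l$. If the two minima are attained by different arms, then $2\kappa_P+2\kappa_{P'}\ge\alpha_i+\beta_i\ge2T$. If both are attained by $\alpha$, this sum is at least $1-\alpha_l\ge1-2w_l\ge2T$. The same holds for $\beta$.

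At a vertex, at least two coordinates are at their bounds. If two are at their upper bounds, the claim forces the third to be zero. So every vertex has some $t_{P''}=0$. By the claim, the face $t_{P''}=0$ is a nonempty segment. Its endpoints are given by $t_P=\min(\kappa_P,T)$ and by $t_{P'}=\min(\kappa_{P'},T)$. These are the candidates. ∎

**Proof of Theorem 2.** By convexity and Lemma 8, some candidate maximizes $\Psi$ on $\mathcal E(\alpha,\beta)$. In every candidate, the lighter side of $P''$ is a zero edge. If $ij$ is any zero edge, then either remaining state is a hub. Lemmas 6 and 7 give $U=\Delta/2+\max\Psi$.

The only odd cycles avoiding $ij$ are $ikl$ and $jkl$. Given $x_{kl}=x$, triangle $vkl$ needs a further $(D_v-x)_+$, at least cost $m_v$ per unit. The total cost is piecewise linear in $x\ge0$ and eventually nondecreasing. Its minimum is therefore attained at $0$, $D_i$ or $D_j$, and equals $R(e)$. ∎

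**Proof of Theorem 3(a).** By Lemmas 6 and 7, it suffices to show that the support of every vertex $e$ of $\mathcal E(\alpha,\beta)$ has a hub. This is clear for $n=3$ and was shown above for $n=4$. Let $n=5$.

Suppose all six edges within a four-state set $K$ are positive. Take a zero-diagonal coupling inducing $e$. After normalization, its $K\times K$ block is a four-state coupling. Its pooled masses are at most $1/2$, because its diagonal is zero.

The block's weighting has no zero edge. By Lemma 8, it is the midpoint of two distinct feasible weightings for the block's marginals. Realize these by Lemma 5 and substitute them for the block. This writes $e$ as the midpoint of two distinct points of $\mathcal E(\alpha,\beta)$, a contradiction.

Thus no single state meets all the zero edges. The zero edges therefore include two disjoint edges or a triangle. In the first case the fifth state is a hub. In the second, either state outside the triangle is a hub. ∎

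## D A six-state counterexample

We prove Theorem 3(b). Write $N=184C$ and $o_{ij}=\mathbb EZ_iZ_j$. Define the *cost* to be $\sum_{i,j}N_{ij}o_{ij}$, so that $H=\alpha^Tp-\text{cost}/184$.

**A 3-consistent family of cost $.15$.** Take
$$N_{13}=N_{14}=N_{15}=N_{62}=40,\qquad N_{56}=20,\qquad N_{34}=N_{32}=1,\qquad N_{42}=2.$$
Let $X_1,\dots,X_4$ be the 3-consistent family in which any three variables indicate disjoint events of probability $1/3$. With probability $.3$, set
$$Z=(X_1,X_2,X_3,X_4,1-X_1,X_1).$$
Otherwise let $Z$ be the indicator of $\{2,3,5\}$, $\{2,4,5\}$, $\{1,6\}$ or $\{1,2\}$, with unconditional probabilities $.05,.05,.1,.5$.

This family is 3-consistent and has means $p$. The only nonzero overlaps on used cells are $o_{32}=o_{42}=.05$, so the cost is $.15$.

**Every mechanism costs more.** Suppose some $(C,Q)$ has cost at most $.15$. Call states $3,4,5,6$ *low*. Since $o_{12}\ge.4$, we have $N_{12}<1$. The mass from low rows to low columns is $64-(43-N_{12})<22$. Hence
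$$N_{13},\ N_{14},\ N_{15},\ N_{62}>18.$$

Next we show that $N_{56}+N_{65}>3$. Otherwise column 6 receives at most $3$ from row 5 and at most $4$ from rows 3 and 4. It receives less than $1$ from row 6, since $o_{66}=.2$. Thus $N_{16}>12$, and so $o_{1i}\le.0125$ for every low $i$. Since $\Pr(Z_1=0)=.3$, for $i\in\{5,6\}$ and low $j$ we get
$$o_{ij}\ge p_i+p_j-.025-.3\ge.025.$$
Rows 5 and 6 send at least $60-43=17$ to low columns. This costs more than $.15$, a contradiction.

Let $\sigma=o_{13}+o_{14}+o_{15}+o_{56}+o_{62}$. These five pairs contribute at least $3\sigma$ to the cost, and strictly more if $\sigma>0$. On a cycle of length $2g+1$, every binary vector satisfies $\sum z_i-\sum z_iz_j\le g$, where the second sum runs over the cycle's edges. The cycles $(1,3,2,6,5)$, $(1,4,2,6,5)$ and $(2,5,6)$ give
$$o_{32}\ge.05-\sigma,\qquad o_{42}\ge.05-\sigma,\qquad o_{52}\ge.2-\sigma.$$
Column 2 receives at least $3$ from rows other than 6. The cost is therefore at least $3\sigma+3(.05-\sigma)=.15$, and equality must hold.

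Equality forces $\sigma=0$, $N_{12}=N_{52}=0$ and $N_{32}+N_{42}=3$. Both of the last two entries are positive, since rows 3 and 4 each have mass 2. So $o_{32}=o_{42}=.05$, and every other used cell has zero overlap.

Rows $3,4,5$ now send at least $24-3-20=1$ to columns $3,4,5$. Since $\sigma=0$, we have $Z_5=1-Z_1$ and $Z_3,Z_4\le Z_5$ almost surely. A zero overlap in this block can only be $o_{34}=0$. Comparing means gives $Z_5=Z_3+Z_4$. Hence $o_{52}=.1$, contradicting $o_{52}\ge.2$. As $U$ is attained, $U<U^{(3)}$. ∎

## E No fixed order of compatibility suffices

We prove Theorem 3(c). Put $m=2r+1$, $M=m(m-1)$ and $\theta=1/(2r)$. For an even $N\ge4$, put $h=(1-2\theta)/(2N+1)$ and $t_s=\theta+sh$. Note that $1-t_s=t_{2N+1-s}$.

**The model.** There are states $(i,j,s)$ for distinct $i,j\in[m]$ and $0\le s\le N$. For each $i$, all the states $(i,j,0)$ are identified with one state $i$. The risk is $t_s$ for even $s$ and $1-t_s$ for odd $s$. Let $W^{ij}_s$ denote the response for even $s$ and its complement for odd $s$, so that $W^{ij}_s$ has mean $t_s$.

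The *designated cells* are $(i,j,s)\to(i,j,s+1)$ for $s<N$, and $(i,j,N)\to(j,i,N)$. Enumerate them and give the $l$th cell weight $1+2^{-l}/M$. These weights lie in $(1,1+1/M)$ and have distinct subset sums. Normalize them, and let $\alpha,\beta$ be their marginals.

**The relaxed value.** Let $X_1,\dots,X_m$ be the $2r$-consistent family of indicators of disjoint events of probability $\theta$. Take independent uniform variables $\xi_{ij}$ for $i<j$, and put $\xi_{ji}=1-\xi_{ij}$. Set
$$W^{ij}_s=X_i+(1-X_i-X_j)\,\mathbf 1\{\xi_{ij}<s/(2N+1)\}.$$
Any $r$ states involve at most $2r$ of the $X_i$, so this family is $r$-consistent. On each designated cell the responses agree with probability $h$. Thus $U^{(r)}\ge(\Delta+1-h)/2$.

**Structure of a matching mechanism.** Suppose a mechanism has $\Pr(Y^A=Y^B)\le h$. Associate $Z_v$ with row $v$ and $1-Z_v$ with column $v$, and call the mean of this variable the height of the row or column.

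Row heights are $t_s$ with $s$ even, and column heights are $t_s$ with $s$ odd. So every cell has agreement probability at least $h$. Every used cell must therefore join consecutive heights, and its two variables must be nested.

Each interval $(t_s,t_{s+1})$ can now be crossed in only one direction, so the marginals determine the mass crossing it. Hence only intervals crossed by designated cells are used. Their closures are pairwise disjoint, except for two that meet at $t_{N+1}$. Each height carries at most $M$ rows or columns. Every component of the bipartite support graph of $C$ thus has at most $3M$ vertices.

A component has equal row and column mass. Since the subset sums are distinct, it contains the row of a designated cell exactly when it contains that cell's column. With $\eta=3Mh$, the triangle inequality gives
$$
\Pr(W^{ij}_s\ne W^{ij}_{s+1})\le\eta,\qquad \Pr(W^{ij}_N=W^{ji}_N)\le\eta.\tag{9}
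$$

For $1\le s\le N-2$, the rows of level $s$ and the columns of level $s+1$ form an isolated $M\times M$ block. Its unnormalized marginals lie in $(1,1+1/M)$, so any $g$ rows meet at least $g$ columns. By Hall's theorem, its support contains a perfect matching. These matchings partition the variables $W^{ij}_s$ with $1\le s\le N-1$ into $M$ chains, each almost surely increasing in $s$.

**The contradiction.** Fix $i,j$ and start at $W^{ij}_1$. Move along the current chain to its last variable with superscript $ij$. If this is not at level $N-1$, take one step using (9), and repeat. No chain is visited twice, so there are at most $M$ such steps. Adding the steps from level $0$ and to level $N$ gives
$$\Pr(Z_i=1,\ W^{ij}_N=0)\le(M+2)\eta.$$
With the second part of (9), we get $\Pr(Z_i=Z_j=1)\le(2M+5)\eta$. Bonferroni's inequality now yields
$$\theta=m\theta-1\le\sum_{i<j}\Pr(Z_i=Z_j=1)\le\tfrac32M^2(2M+5)h.$$
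This fails for a suitable $N=O(rM^3)$. The resulting model has $m+MN=O(r^9)$ states and satisfies $U<U^{(r)}$. ∎

## F Exactness for finely resolved models

We prove Theorem 4. Regard state $i$ as a *supply* $\alpha_i$ at height $p_i$ and a *demand* $\beta_i$ at height $1-p_i$. Let $\widehat F(t)$ be the net supply at heights at most $t$. Then
$$\|\widehat F-F\|_\infty\le2\varepsilon,\qquad W_1(\nu_\alpha,\bar\nu_\beta)=\int_0^1|\widehat F|.$$
Since $\Pr(Z_i=Z_j)\ge|p_i+p_j-1|$ for all $i,j$, identity (1) shows that the upper endpoint in (6) is at least $U_{\rm pair}$. It remains to construct a mechanism with $\Pr(Y^A=Y^B)\le\int|\widehat F|$.

Complementing all responses preserves this task and preserves regularity. We may therefore assume $a+b<1$. *Limit* supply and demand refer to the corresponding measures under $G_A$ and $G_B$.

**Step 1: a flow problem.** Let $m\ge4$ be even. For $h\in\mathbb Z_m$, let $K_h(t)$ be the arc of $\mathbb R/\mathbb Z$ with centre $h/m$ and length $t$. Given labels $h_i\in\mathbb Z_m$ and a uniform point $V$, put $Z_i=\mathbf 1\{V\in K_{h_i}(p_i)\}$. Almost surely, $1-Z_i$ is the indicator of $K_{h_i+m/2}(1-p_i)$.

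Form a network from $m$ vertical lines $\{h\}\times[0,1]$ and diagonal links of length $2/m$ between $(h,t)$ and $(h\pm1,t+2/m)$. Since $K_h(t)\subseteq K_{h\pm1}(t+2/m)$, the length of any path bounds the measure of the symmetric difference of its end arcs.

Place supply $\alpha_i$ at $(h_i,p_i)$ and demand $\beta_i$ at $(h_i+m/2,1-p_i)$. Decomposing a feasible flow into paths gives a coupling $C$ for which $\Pr(Y^A=Y^B)$ is at most the flow's total length. That length is $\int|\widehat F|$ if, at almost every height, all flow crosses in the same direction. We construct labels and such a flow. Upward flow is counted as positive.

**Step 2: windows.** Let $z_1<\dots<z_g$ be the zeros of $F$ in $(a,1-a)$, and put $z_0=a$ and $z_{g+1}=1-a$. Define windows
$$B_0=[0,a+\delta],\qquad B_k=[z_k-\delta,z_k+\delta]\quad(1\le k\le g),\qquad B_{g+1}=1-B_0.$$
By regularity, we can fix $\delta>0$ so that:

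- the windows are disjoint and avoid $1/2$;
- $B_k\cap(1-B_l)=\emptyset$ for $1\le k,l\le g$;
- $a+\delta<\min(b,1-b)$.

On the closed gaps between windows, $|F|\ge\gamma$ for some $\gamma>0$. Fix $m$ so that $2/m$ is shorter than every gap. The *spine* of a window is line $0$ if the window lies below $1/2$, and line $m/2$ otherwise.

**Step 3: labels.** Let $0<\lambda<\min(\gamma,\delta)$. On each side of an interior zero $z_k$, let $s$ be the point of the window farthest from $z_k$ at which $|F|=\lambda$. Choose $s'$ in the window, strictly beyond $s$ and within $\lambda$ of it, such that the limit supply and limit demand between $s$ and $s'$ are each at most $\lambda$.

On that side, the *leading type* is whichever of supply and demand increases $|F|$ as one moves away from $z_k$. On the right it is supply if $F>0$ and demand if $F<0$. On the left these are reversed.

Call a state *pinned* in any of the following cases:

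- its node of the leading type lies between some $z_k$ and the corresponding $s$;
- its node of the other type lies between some $z_k$ and the corresponding $s'$;
- its risk is at most $a+\lambda$ or at least $1-a-\delta$.

Label a pinned state $0$ if its risk is below $1/2$, and $m/2$ otherwise. Any of its nodes that lies in a window then lies on that window's spine.

Because $B_k\cap(1-B_l)=\emptyset$, the pinned nodes in an interior window are exactly those named in the first two cases for that window. As $\lambda\to0$, each $s$ and $s'$ tends to its zero. Since also $1-a-\delta>b$, the limit mass of pinned states tends to zero.

Label the other states independently and uniformly. Continuity of $G_A,G_B$ gives $\alpha_i,\beta_i\le2\varepsilon$. Order the unpinned states by risk. By Kolmogorov's maximal inequality, the probability that some partial sum of $\alpha_i(\mathbf 1\{h_i=h\}-1/m)$ exceeds $\varepsilon^{1/4}$ in absolute value is at most $2\sqrt\varepsilon$. The same holds for $\beta$.

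For small $\varepsilon$, a union bound over these $2m$ events gives a labelling with the following property. In every height interval, every line carries a fraction $1/m$ of the unpinned limit supply and of the unpinned limit demand, up to $o(1)$. Here $o(1)$ refers to $\varepsilon\to0$ with all earlier choices fixed, and is uniform over models and intervals.

**Step 4: flow in a window.** In $B_k$, define the flow $f_h(t)$ on a non-spine line as follows. For $t\ge z_k$ it is the line's net supply in $(z_k,t]$. For $t<z_k$ it is minus the line's net supply in $(t,z_k]$. Give the spine the remainder, so that $\sum_hf_h=\widehat F$. Flow is conserved on each line.

We check directions to the right of an interior zero when $F>0$ there. The other cases follow by reflecting heights or exchanging supply and demand.

Before $s$, only the spine carries flow. Beyond $s$, each non-spine line has $mf_h(t)=J(t)+o(1)$, where
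$$J(t)=F(t)-\lambda+\big(\text{limit demand in }(s,\min(t,s')]\big)\le F(t).$$
Between $s$ and $s'$, these lines contain only supplies, so $f_h\ge0$. From $s'$ to the end of the window, $F-\lambda$ has a positive minimum, so $f_h>0$ for small $\varepsilon$. Beyond $s$, the spine carries
$$F-(1-1/m)J+o(1)\ge\lambda/m+o(1)>0.$$
So all flow at each height has one direction.

In $B_0$ we have $F=G_A$. Non-spine lines contain only supplies, all above $a+\lambda$, so their flow is nonnegative. Below $a+\lambda$ only the spine carries flow. Above it, the spine carries at least $G_A(a+\lambda)/m+o(1)>0$. The window $B_{g+1}$ is symmetric, with demands and $G_B$ in place of supplies and $G_A$.

**Step 5: flow in a gap.** Extend the flows along each line into the gap by conservation. Call them $f_h^-$ when extended from the lower window and $f_h^+$ when extended from the upper window. Both families sum to $\widehat F$.

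Each $f_h^\pm$ differs from $F/m$ by at most the pinned limit supply plus the pinned limit demand plus $o(1)$. Choose $\lambda$ and then $\varepsilon$ so that this error is at most $\eta$, where $(4m+1)\eta<\gamma/m$.

The differences $c_h=f_h^--f_h^+$ are constant on the gap, sum to zero, and satisfy $|c_h|\le2\eta$. Fix a subinterval of the gap of length $2/m$. Across it, for $0\le h\le m-2$, transfer the signed amount $c_0+\dots+c_h$ from line $h$ to line $h+1$. Use upward diagonal links if $F>0$ on the gap and downward links otherwise.

Line $h$ loses the net amount $c_h$. We may therefore use $f^-$ below the subinterval and $f^+$ above it. Within the subinterval, each vertical flow differs from $f_h^-$ by at most $4m\eta$. Every vertical flow in the gap thus has the sign of $F$, as does every diagonal flow.

The resulting flow is feasible and crosses almost every height in one direction. Step 1 turns it into a mechanism attaining the upper endpoint in (6). The lower endpoint is the formula of Qi and Xiong quoted in Section 2. ∎
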